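\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Domain Shrinking with Priced Queries:\\ Instance-Optimal Regret for Every Kernel at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study noisy optimization of a function in a reproducing kernel Hilbert space, and ask for regret that is optimal on each function rather than on the hardest one. We show that one algorithm achieves this for every kernel and every horizon. Up to a logarithmic factor and an additive term the size of a two-armed bandit's regret, it matches the smallest regret that any algorithm can certify on the given function. The competitor may be designed for that function, provided that its certificates are valid on a ball larger by a constant factor. With no reference to certificates, the algorithm is also locally minimax optimal around every function, up to poly-logarithmic factors, and this holds for the ball of an arbitrary norm. The first guarantee is impossible for general norms, and the second is impossible for general convex classes. The algorithm shrinks the set of candidate maximizers but continues to query pruned points, which can lower the exponent of the regret.
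\end{abstract}

\section{Introduction}

A learner wishes to maximize an unknown function $f:\cX\to\R$. At each time $t$ it selects a point $x_t$ and sees $f(x_t)$ corrupted by noise. With $x^*$ a maximizer of $f$, its loss over $T$ queries is the cumulative regret
\[
R(T)=\sum_{t=1}^T\,[f(x^*)-f(x_t)].
\]
Some functions are far easier to optimize than others. This paper asks how small the regret can be on a given function at a given horizon, and whether a learner can attain that value without knowing the function.

\subsection{Gaussian Process Models and Domain Shrinking}

When $f$ has bounded norm in a reproducing kernel Hilbert space (RKHS), a Gaussian process (GP) model supplies confidence intervals for it. The regret is then usually bounded through the maximum information gain $\gamma_T$ \cite{Srinivas,Chowdhury}. The worst case is now understood up to logarithmic factors. Regret $\tilde O(\sqrt{T\gamma_T})$ is achievable \cite{Valko,Salgia,Camilleri,LiScarlett}, and Ma and Scarlett \cite{MaScarlett} have extended the lower bounds of \cite{Scarlett} to all non-constant continuous kernels.

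The GP-ThreDS algorithm of Salgia, Vakili and Zhao \cite{Salgia} points beyond the worst case. It prunes regions that fall below a moving threshold, so its effort is tied to the near-optimal sets of the actual objective. Indeed, the proof of its regret bound carries a factor $\sqrt{L_0}$, where $L_0$ counts near-optimal cells; this number depends on $f$ and can grow with $T$. The algorithm also maintains an interval for $f(x^*)$, and so keeps a running account of how much it is losing. Three questions follow. Which property of $f$ should replace $L_0$ and $\gamma_T$? Could another algorithm vouch for a much smaller loss on the same $f$? And is it right to stop querying a region once it has been pruned?

\subsection{Main results}

We answer these questions using an algorithm that we call PriDS (Priced Domain Shrinking). Its set of candidate maximizers shrinks, but every point remains available for queries, at a price that bounds its suboptimality.

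\paragraph{Instance optimality for every kernel.}
Let $\OPT(f,T)$ be the smallest regret that an algorithm can both achieve and certify on $f$. That algorithm may be built for this one function, so it knows the maximizer and knows which informative points are cheap. It only has to avoid false certificates on other functions. For every kernel, every $f$ and every $T$, Theorem~\ref{thm:kernel} shows that PriDS satisfies
\[
R(T)\le O(\log T)\cdot \OPT(f,T)+\tilde O\big(\min\{\sqrt T,\,1/\Delta_{\min}\}\big),
\]
at a polynomially small error probability. Here $\Delta_{\min}$ is the gap between the best two points, and the constants do not depend on the kernel or on $f$. The theorem also gives an explicit bound in terms of GP posterior standard deviations. In short, learning to optimize an RKHS function costs little more than checking a correct guess of it.

\paragraph{Local minimax optimality for every norm.}
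The second benchmark does not involve certificates. It is the regret that remains unavoidable for a learner who is told the near-optimal sets of $f$, approximately, down to some resolution. Theorem~\ref{thm:local} shows that PriDS matches it at every $f$, up to poly-logarithmic factors. No Hilbert structure is needed. The theorem covers every symmetric convex class, including Besov balls, $\ell_1$ balls, misspecified kernel models, and the intersection of RKHS and H\"older balls used in \cite{Salgia}.

\paragraph{Limits.}
For an $\ell_1$ ball, checking can cost $\tilde O(\sqrt T)$ while learning costs $\Omega(T/\log T)$. Without symmetry, the local benchmark is unattainable as well. Queries at pruned points also matter. For one fixed kernel and function on $[0,1]^2$, PriDS has regret $\tilde O(\sqrt T)$, the same scheme confined to near-optimal points guarantees no better than $T^{3/5}$, and $\sqrt{T\gamma_T}$ is of order at least $T^{3/4}$.

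\subsection{Related Work}

Regret bounds in terms of near-optimal sets are classical for Lipschitz and tree-armed bandits \cite{Kleinberg,Bull}. Shekhar and Javidi \cite{Shekhar} proved instance-dependent upper and lower bounds for Mat\'ern kernels. Wang, Balakrishnan and Singh \cite{WBS} studied local minimax simple regret in H\"older classes. The lower bounds in these works rest on localized bumps, which a general RKHS need not contain.

For finitely many actions and $T\to\infty$, the optimal regret is given by the program of Graves and Lai \cite{GravesLai}. Lattimore and Szepesv\'ari \cite{EndOpt} showed that, in linear bandits, attaining it can require actions known to be suboptimal. Finite-time upper bounds with this leading term, or a logarithmic multiple of it, appear in \cite{Kirschner,Lee,WagFoster}. They contain further instance-dependent terms, which can dominate when the dimension is large or the gaps are small, as on a finely discretized domain. To our knowledge, Theorem~\ref{thm:kernel} is new even for linear bandits.

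The closest algorithm is that of Wagenmaker, Katz-Samuels and Jamieson \cite{RegretMED}. The idea of choosing in each epoch the design of least estimated regret is theirs; see also \cite{Lee}, and \cite{Fiez} for pure exploration. Our estimator combines Donoho's optimal linear estimators \cite{Donoho} with the robust sampling scheme of \cite{Camilleri}. Our contribution is the proof that such a scheme is optimal on each instance in finite time. The main new steps are Lemmas~\ref{lem:coarse} and~\ref{lem:local}.

The quantity $D$ in Theorem~\ref{thm:kernel} is a regularized form of the constrained decision-estimation coefficient \cite{FKQR,FGH}. That theory bounds the minimax regret, notably for convex classes \cite{Chen}, by the supremum of the coefficient over reference functions. We show that for kernels its value at the true function suffices. Comparison with every correct algorithm follows Fagin, Lotem and Naor \cite{Fagin}. Certified optimization of Lipschitz functions is studied in \cite{Bachoc}.

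\section{Problem Statement}

\subsection{Problem Formulation}

Let $\cX$ be a finite set with at least two points, and let $\|\cdot\|$ be a known norm on a subspace $E\subseteq\R^{\cX}$. The objective belongs to
\[
\cF=\{f\in E:\ \|f\|\le1,\ \|f\|_\infty\le 1\}.
\]
Every closed convex symmetric subset of $[-1,1]^{\cX}$ has this form. In the \emph{kernel case}, $\|\cdot\|$ is the RKHS norm of an arbitrary positive semidefinite kernel $k$. A norm bound $B$ is absorbed by replacing $k$ with $B^2k$.

The learner observes $y_t=f(x_t)+\epsilon_t$, with i.i.d.\ $1$-sub-Gaussian noise. All benchmarks and lower bounds refer to standard Gaussian noise. We write $\Delta_g(x)=\max g-g(x)$ and $R_g(t)=\sum_{s\le t}\Delta_g(x_s)$. For the objective $f$ we fix a maximizer $x^*$ and set
\[
\Delta=\Delta_f\le 2,\qquad \cX_r=\{x:\Delta(x)\le r\},\qquad \Delta_{\min}=\min_{x\ne x^*}\Delta(x)\ge0 .
\]
Given a horizon $T\ge2$ and $\delta\in(0,1)$, let
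\[
J=\lceil\log_2T\rceil+1,\qquad \ell=\big\lceil 7\log(2J|\cX|^2/\delta)\big\rceil,\qquad r_j=2^{1-j}\quad(j\ge0).
\]
The letter $C$ denotes universal constants.

The number of points enters only through its logarithm, so continuous domains are covered by discretization. Suppose that the functions in the ball are uniformly H\"older on $[0,1]^d$, as for Mat\'ern and squared exponential kernels. Take a grid on whose cells they vary by at most $\delta/T$, so that $\log|\cX|=O(d\log(T/\delta))$. Rounding the queries of any algorithm to this grid changes the regret of each query sequence by at most $2\delta$. It changes the law of Gaussian observations by at most $\delta$ in total variation.

\subsection{Two Benchmarks}

\paragraph{Certified regret.}
Suppose that an algorithm reports a number $U\in[0,\infty]$ after its $T$ queries. It is \emph{sound} on a class $\mathcal G$ if $\Pr_g(R_g(T)>U)\le\delta$ for all $g\in\mathcal G$. Any high-probability regret bound that can be computed from the data is a sound report. Examples are worst-case bounds and sums of confidence widths. Define
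\[
\OPT_\delta(f,T)=\inf\big\{u:\ \text{some algorithm that is sound on $400\cF$ has }{\textstyle\Pr_f}(U\le u)\ge 3/4\big\}.
\]
The algorithm in this infimum may depend on $f$. The constant $400$ is not optimized, but some enlargement of $\cF$ is necessary (Proposition~\ref{prop:limits}(c)).

\paragraph{Local minimax regret.}
For $\rho>0$, let
\[
\cN(f,\rho)=\Big\{g\in\cF:\ \frac{\Delta_f(x)}{400J}-4\rho\le\Delta_g(x)\le\Delta_f(x)+4\rho\ \text{ for all }x\Big\}.
\]
These are the members of $\cF$ whose gaps agree with those of $f$ up to a logarithmic factor and an additive error of order $\rho$. On this set, querying $x^*$ for $t$ rounds costs at most $4t\rho$. Call $(t,\rho)$ \emph{hard} if no algorithm improves on that bound by more than a constant factor:
\[
\inf_{\cA}\ \sup_{g\in\cN(f,\rho)}\E_g[R_g(t)]\ge t\rho/8 .
\]
The second benchmark is
\[
\Lambda(f,T)=\sup\{t\rho:\ 1\le t\le T,\ (t,\rho)\text{ is hard}\},\qquad\sup\emptyset=0.
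\]
Thus every algorithm, even one that is told $f$, loses $\Omega(\Lambda(f,T))$ by time $T$ on a neighbor of $f$. No enlargement of $\cF$ is involved. In particular, $\Lambda(f,T)$ is at most $8$ times the minimax regret of $\cF$.

\subsection{Preliminaries on Gaussian processes}

A \emph{design} is a function $n:\cX\to[0,\infty)$, with mass $|n|=\sum_zn(z)$. For $h\in E$, a set $A\subseteq\cX$ and a distribution $p$ on $\cX$, write $h(p)=\sum_zp(z)h(z)$ and
\begin{gather*}
\|h\|_n^2=\|h\|^2+\sum_zn(z)h(z)^2,\\
\sigma_n(x,p)=\max_{\|h\|_n\le1}[h(x)-h(p)],\qquad
\omega_n(A)=\max_{x,x'\in A}\ \max_{\|h\|_n\le1}[h(x)-h(x')].
\end{gather*}
In the kernel case, identify $E$ with a Euclidean space so that $h(x)=\langle h,\phi(x)\rangle$. Put $V_n=I+\sum_zn(z)\phi(z)\phi(z)^\top$ and $|v|_M^2=v^\top Mv$. Then
\[
\sigma_n(x,p)=|\phi(x)-\phi(p)|_{V_n^{-1}} .
\]
If $F$ is a GP with covariance $k$, observed $n(z)$ times at each $z$ with unit noise, this is the posterior standard deviation of $F(x)-F(p)$. Likewise, $\omega_n(A)$ is the largest posterior standard deviation of a difference of two values on $A$.

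\section{The PriDS Algorithm}

Sec.~\ref{sub:shrink} describes how the candidates and the prices evolve. Sec.~\ref{sub:compare} describes how two candidates are compared.

\subsection{Priced domain shrinking}\label{sub:shrink}

In epoch $j$ the algorithm holds a candidate set $A_j$ and a price $c(x)$ for every $x\in\cX$. Each candidate has price $r_j$. A pruned point keeps the price it had when it was pruned, which is within a constant factor of its gap. The algorithm buys the cheapest design that compares all candidates to within a fraction of $r_j$. It stops learning when this would cost more than settling for a current candidate.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
Set $A_0=\cX$ and $c\equiv r_0=2$. For $j=0,\dots,J-1$:
\begin{enumerate}
\item \textbf{Design.} Let $n_j$ minimize $\sum_zn(z)c(z)$ over all designs on $\cX$ with $\omega_n(A_j)\le r_j/32$. Let $P_j$ be the minimum. If $\ell P_j>Tr_j$, leave the loop.
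\item \textbf{Comparison.} Sample from $n_j$ as in Sec.~\ref{sub:compare}. This gives an estimate $W(x,x')$ of $f(x)-f(x')$ for all $x,x'\in A_j$.
\item \textbf{Pruning.} Let $A_{j+1}=\{x\in A_j:\max_{x'\in A_j}W(x',x)\le r_j/4\}$, keeping an arbitrary candidate if this set is empty. Set $c=r_{j+1}$ on $A_{j+1}$.
\end{enumerate}
Spend all remaining queries at one current candidate. Halt as soon as $T$ queries have been made, and report the total $U$ of the prices paid.
}}
\end{center}

The minimum in the design step exists. The feasible set is closed and contains all sufficiently large designs, and the prices are positive.

\subsection{Comparing candidates}\label{sub:compare}

Fix a design $n$ and points $x,x'\in A$. Embed $E$ diagonally in the $\ell_2$-sum of $E$ and $L^2(n)$, where it inherits the norm $\|\cdot\|_n$. By the Hahn--Banach theorem there are a linear functional $b$ on $E$ and a function $a$ on $\cX$ such that
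\begin{equation}\label{eq:HB}
h(x)-h(x')=b(h)+\sum_zn(z)a(z)h(z)\quad(h\in E),\qquad
\|b\|_*^2+\sum_zn(z)a(z)^2\le\omega_n(A)^2 .
\end{equation}
In the kernel case, $a(z)$ is the posterior covariance of $F(z)$ with $F(x)-F(x')$.

Draw $\ell$ blocks, each of $m=\lceil|n|\rceil$ independent queries with law $n/|n|$. A block with queries $z_i$ and observations $y_i$ gives the estimate $\frac{|n|}{m}\sum_{i=1}^ma(z_i)y_i$. Let $W(x,x')$ be a median of the $\ell$ block estimates. The same queries serve all pairs. If $n=0$, no query is made and $W=0$.

\section{Performance Analysis}

\subsection{Regret Analysis}

The cost of resolving level $r$ of $f$, and the resulting complexity of $f$, are
\begin{align}
\kappa_r(f)&=\min\Big\{\sum_zn(z)\big(\Delta(z)+r\big):\ \omega_n(\cX_r)\le r/32\Big\},\label{eq:kappa}\\
H(f,T)&=\max_{j\ge0}\ \min\{Tr_j,\ \kappa_{r_j}(f)\}.\notag
\end{align}
The constraint in \eqref{eq:kappa} concerns only $\cX_r$, while the design ranges over all of $\cX$.

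\begin{theorem}\label{thm:regret}
For every norm and every $f\in\cF$, with probability at least $1-\delta$, PriDS satisfies
\[
R(T)\le U\le16\sum_{j=0}^{J-1}\min\{Tr_j,\ \ell\kappa_{r_j}(f)\}+6J\ell\le 16J\ell\,\big(1+H(f,T)\big).
\]
In particular, PriDS is sound on $\cF$.
\end{theorem}

The proof shows that the prices track the gaps, so that the algorithm solves \eqref{eq:kappa} up to a constant factor. It relies on the following lemma. All detailed proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:est}
For every objective $f\in\cF$, every number $\ell$ of blocks and every pair $x,x'\in A$, the estimate of Sec.~\ref{sub:compare} is within $4\omega_n(A)$ of $f(x)-f(x')$ with probability at least $1-e^{-\ell/7}$.
\end{lemma}

\begin{remark}
In the kernel case, let $\gamma_T(A)$ be the maximum information gain of $T$ queries in $A$ under unit noise. Put $t=\lceil2^{14}(1+\gamma_T(\cX_r))/r^2\rceil$. If $t\le T$, choose $t$ points of $\cX_r$ greedily by posterior variance. The largest remaining variance $v$ on $\cX_r$ satisfies $\frac t2\log(1+v)\le\gamma_T(\cX_r)$. Hence $2\sqrt v\le r/32$ and $\kappa_r(f)\le2rt$. If $t>T$, then $Tr\le rt$. Therefore
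\[
H(f,T)\le C\max_{j\ge 0}\min\Big\{Tr_j,\ \frac{1+\gamma_T(\cX_{r_j})}{r_j}\Big\}\le C\sqrt{T(1+\gamma_T)},
\]
and Theorem~\ref{thm:regret} contains the order-optimal worst-case bound.
\end{remark}

\subsection{Instance Optimality for Kernels}

For a real number $N>0$, define
\[
D(f,N)=\min_p\ \max_{x\in\cX}\big\{f(x)-f(p)+384\,\sigma_{Np}(x,p)\big\}
=\min_p\ \max_{\|h\|_{Np}\le384}\Delta_{f+h}(p),
\]
where $p$ ranges over the distributions on $\cX$. A minimizer is a sampling distribution that minimizes an upper confidence bound on its own regret.

\begin{theorem}\label{thm:kernel}
Consider the kernel case. Let $f\in\cF$ and $\xi=\min\{\sqrt{\ell T},\,\ell/\Delta_{\min}\}+J\ell$. With probability at least $1-\delta$, PriDS satisfies
\[
R(T)\le U\le C\big(J\,T\,D(f,T/\ell)+\xi\big).
\]
If $e^{-T}\le\delta\le2^{-8}$, then on the same event
\[
R(T)\le U\le C\Big(\frac{J\ell}{\log(1/\delta)}\,\OPT_\delta(f,T)+\xi\Big).
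\]
\end{theorem}

For $\delta\le1/(T|\cX|)$ the factor in front of $\OPT_\delta$ is $O(\log T)$. On a grid in $[0,1]^d$ with $\delta=1/T$ it is $O(d\log T)$.

The proof has two steps. The first extracts a good design from any sound algorithm by a change of measure.

\begin{lemma}\label{lem:cert}
Let $e^{-T}\le\delta\le2^{-8}$ and $0\le u\le2T$. Suppose that an algorithm is sound on $400\cF$ and has $\Pr_f(U\le u)\ge3/4$. Then $D(f,N)\le4u/T$ for $N=5\cdot384^2\,T/\log(1/\delta)$.
\end{lemma}

A learner cannot simply imitate this design. The design may spend a long time on points whose gaps are far below $r$. While the learner is still working at resolution $r$, it cannot tell those points from others that cost $r$ per query. The second step shows that in a Hilbert space such queries can be replaced.

\begin{lemma}\label{lem:coarse}
In the kernel case, for every $N>0$ and every $r>0$ with $r\ge D(f,N)$,
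\[
\kappa_r(f)\le4N\,D(f,N)+2^{15}/r .
\]
\end{lemma}

The reason is that near-optimal points have small posterior variance under the design. The queries made there therefore inform only a few directions. A trace inequality shows that these directions can be measured afresh with $O(1/r^2)$ queries each. This is the only step that uses the Hilbert structure.

\subsection{Local Minimax Optimality for Every Norm}

\begin{theorem}\label{thm:local}
For every norm and every $f\in\cF$,
\begin{equation}\label{eq:HL}
H(f,T)\le3600\,J\big(1+\Lambda(f,T)\big).
\end{equation}
Consequently, with probability at least $1-\delta$, PriDS satisfies
\[
R(T)\le CJ^2\ell\,\big(1+\Lambda(f,T)\big).
\]
Conversely, with $\tilde f=f/(25600J)$,
\begin{equation}\label{eq:LH}
\Lambda(f,T)\le CJ\log(T|\cX|)\big(1+H(\tilde f,T)\big).
\end{equation}
\end{theorem}

Thus the programs \eqref{eq:kappa} determine the local minimax regret, up to logarithmic factors and a logarithmic rescaling of $f$. Taking the supremum over $f$ shows that PriDS is also minimax optimal, up to poly-logarithmic factors, on every symmetric convex class.

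To prove \eqref{eq:HL}, we suppose that every resolution has a good local algorithm and pool their designs. If the pooled design is too cheap, it misses some perturbation $h$. The difficulty is that $f+h$ need not be a neighbor of $f$, since $h$ may lift many poor points to the top. The next lemma shows that a suitable multiple of $h$ does give neighbors. Define
\[
S(h)=\max_{x,x'\in\cX}\big[h(x)-h(x')-\Delta(x)-\Delta(x')\big].
\]
As shown in \eqref{eq:S} below, every point loses at least $S(h)/2$ on one of $f+h$ and $f-h$.

\begin{lemma}\label{lem:local}
Let $12/T\le r\le2$ and $S(h)=r$. There is $\lambda\in[1,2]$ such that $s=S(\lambda h)$ lies in $[r,12]$ and, for both signs,
\[
\frac{\Delta}{2J}-2s\le\Delta_{f\pm\lambda h}\le2\Delta+2s .
\]
\end{lemma}

\begin{remark}
Theorem~\ref{thm:local} transfers other algorithms' guarantees to PriDS. Suppose that for each $t$ and $\rho$ some algorithm has $\E_g[R_g(t)]\le t\rho/16+\Psi(g,\rho)$ for all $g\in\cF$. Bounds in terms of gaps or covering numbers of near-optimal sets typically have this form. The definition of a hard pair gives
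\[
\Lambda(f,T)\le\sup_{\rho>0}\ \min\Big\{T\rho,\ 16\sup_{g\in\cN(f,\rho)}\Psi(g,\rho)\Big\}.
\]
\end{remark}

\subsection{Computational Complexity}

PriDS makes its queries in at most $J+1$ batches and solves at most $J$ design problems. Each is a convex program in $|\cX|$ variables, because
\[
\omega_n(A)^2=\max_{x,x'\in A}\ \max_{h\in E}\big[2h(x)-2h(x')-\|h\|_n^2\big]
\]
is a maximum of affine functions of $n$. A feasible design whose price is within a constant factor of the minimum gives the same guarantees, up to constants. On $[0,1]^d$ the grid has $T^{O(d)}$ points, so we do not retain the constant-size local grids of \cite{Salgia}.

\section{Examples}

The first example shows the value of querying pruned points. It is stated on a square, with finitely supported designs. The proof applies equally to a sufficiently fine dyadic grid.

\begin{proposition}\label{prop:outside}
On $[0,1]^2$, let
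\[
k\big((v,w),(v',w')\big)=(vv')^4+(vv')^3e^{-|w-w'|},\qquad f(v,w)=-v^4 .
\]
Then $H(f,T)=O(\sqrt T)$. If the designs in \eqref{eq:kappa} must be supported on $\cX_r$, the corresponding quantity is $\Omega(T^{3/5})$.
\end{proposition}

On the edge $v=1$ this kernel dominates the Mat\'ern-$1/2$ kernel, whose information gain has order $\sqrt T$ \cite{Janz}. Hence $\sqrt{T\gamma_T}=\Omega(T^{3/4})$ here.

The remaining examples show that the hypotheses and the additive term in our theorems cannot be dropped, whatever the algorithm. Part (a) uses informative dense actions in the manner of \cite{Hao}.

\begin{proposition}\label{prop:limits}
Let $T$ be large and $\delta=1/T$. Each of the following occurs on a domain with $O(T^2)$ points.
\begin{enumerate}
\item[(a)] \emph{(Hilbert structure.)} For an $\ell_1$ norm, there are functions in $\cF$ with $\OPT_\delta=O(\sqrt{T\log T})$ such that every algorithm has expected regret $\Omega(T/\log T)$ on one of them.
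\item[(b)] \emph{(Symmetry.)} With a non-symmetric convex class in place of $\cF$, there are functions with $\Lambda\le16$ such that every algorithm has expected regret at least $\sqrt T/2$ on one of them.
\item[(c)] \emph{(Enlarged ball.)} If soundness were required only on $\cF$, there would be a kernel and functions with $\OPT_\delta=0$ such that every algorithm has expected regret at least $T/2$ on one of them.
\item[(d)] \emph{(Additive term.)} For $C\sqrt{\log T/T}\le\theta\le1/2$, there are a kernel and two functions with $\Delta_{\min}=2\theta$ and $\OPT_\delta=0$ such that every algorithm has expected regret $\Omega(1/\theta)$ on one of them.
\end{enumerate}
\end{proposition}

\section{Conclusion}

Domain shrinking becomes optimal on each instance once it is applied to the candidates, while the queries are governed by prices. For kernels, its regret is within a logarithmic factor of what any algorithm can certify, apart from a two-armed term. For arbitrary norms it is locally minimax optimal. We have not determined the best possible logarithmic factors. It is also open whether these guarantees can be had on $[0,1]^d$ in a running time whose exponent does not grow with $d$.

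\appendix
\section{Detailed Proofs}\label{app:proofs}

We prove the theorems first, then the lemmas, and finally the propositions. Two groups of facts are used throughout.

\paragraph{Change of measure.}
Run an algorithm for a fixed number of rounds with standard Gaussian noise. Let $\Pr_g$ be the law of the run, including its internal randomness, and let $n(z)$ be the expected number of queries at $z$ under $g$. By the chain rule \cite[Lemma 15.1]{Book},
\begin{equation}\label{eq:KL}
\KL({\textstyle\Pr_g}\,\|\,{\textstyle\Pr_{g+h}})=\frac12\sum_zn(z)h(z)^2 .
\end{equation}
By Pinsker's inequality, a divergence of at most $1/8$ gives total variation distance at most $1/4$. By data processing, $\KL(P\|Q)\ge P(G)\log(1/Q(G))-\log2$ for every event $G$.

\paragraph{Properties of $S$.}
Write $\osc(h)=\max h-\min h$, $\bar h=h-h(x^*)$ and $G_\pm=\max_x[\pm\bar h(x)-\Delta(x)]$. Then
\begin{equation}\label{eq:gaps}
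G_\pm\ge0,\qquad G_++G_-=S(h),\qquad \Delta_{f\pm h}=G_\pm\mp\bar h+\Delta .
\end{equation}
Adding the two gap formulas, and using $0\le\Delta\le2$, gives
\begin{equation}\label{eq:S}
\Delta_{f+h}+\Delta_{f-h}\ge S(h),\qquad \osc(h)-4\le S(h)\le\osc(h).
\end{equation}
The map $\lambda\mapsto S(\lambda h)$ is continuous, convex, nonnegative and zero at $0$. It is therefore nondecreasing on $[0,\infty)$.

\subsection{Proof of Theorem~\ref{thm:regret}}

For the analysis, let the loop run to its end even if it needs more than $T$ queries. This can only increase the total price. Apply Lemma~\ref{lem:est} conditionally on the past, to each epoch and each pair. With probability at least $1-J|\cX|^2e^{-\ell/7}\ge1-\delta/2$, every estimate in every epoch $j$ has error at most $r_j/8$. On this event we claim that, at the start of epoch $j$,
\begin{equation}\label{eq:inv}
x^*\in A_j,\qquad\Delta\le c\ \text{ on }\cX,\qquad c=r_j\ \text{ on }A_j,\qquad c\le8\Delta\ \text{ off }A_j .
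\end{equation}
This holds for $j=0$. Assume it for $j$. Since $W(x',x^*)\le r_j/8$ for all $x'\in A_j$, the point $x^*$ survives. A survivor $x$ has $\Delta(x)\le W(x^*,x)+r_j/8\le r_{j+1}$. A pruned point $x$ has $W(x',x)>r_j/4$ for some $x'$, so $\Delta(x)>r_j/8=c(x)/8$. This proves \eqref{eq:inv} for $j+1$.

The inequality $\Delta\le c$ gives $R(T)\le U$. By \eqref{eq:inv}, $A_j\subseteq\cX_{r_j}$ and $c\le8(\Delta+r_j)$. Hence the minimizer in \eqref{eq:kappa} is feasible in the design step, and $P_j\le8\kappa_{r_j}(f)$.

Consider an epoch in which samples are drawn. Given the past, the prices paid are independent and lie in $[0,2]$. Their total $Z$ has mean
\[
\mu=\ell\,\lceil|n_j|\rceil\,P_j/|n_j|\le\ell(P_j+2).
\]
Since $e^{v/2}\le1+v$ on $[0,2]$, we have $\E[e^{Z/2}]\le e^\mu$, and so $\Pr(Z>2\mu+\ell)\le e^{-\ell/2}$. Outside a further event of probability $Je^{-\ell/2}\le\delta/2$, every epoch that is carried out therefore costs at most $2\ell P_j+5\ell$. Such an epoch has $\ell P_j\le\min\{Tr_j,8\ell\kappa_{r_j}(f)\}$.

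If the loop is left at epoch $j$, the remaining queries cost at most $Tr_j$, and $Tr_j<\ell P_j\le8\ell\kappa_{r_j}(f)$. If the loop ends normally, they cost at most $Tr_J\le1$. Summing these costs proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:kernel}}

Work on the event of Theorem~\ref{thm:regret}. Fix $N>0$ and put $\varepsilon=D(f,N)$. We bound $\min\{Tr_j,\ell\kappa_{r_j}(f)\}$ in three cases.
\begin{itemize}
\item If $r_j<\Delta_{\min}$, then $\cX_{r_j}=\{x^*\}$ and the term is zero.
\item If $r_j<\varepsilon$, the term is at most $T\varepsilon$.
\item Otherwise, Lemma~\ref{lem:coarse} bounds it by $4\ell N\varepsilon+\min\{Tr_j,2^{15}\ell/r_j\}$.
\end{itemize}
Summing geometric series,
\[
\sum_{j:\,r_j\ge\Delta_{\min}}\min\{Tr_j,\,2^{15}\ell/r_j\}\le C\min\{\sqrt{\ell T},\,\ell/\Delta_{\min}\}.
\]
Therefore
\begin{equation}\label{eq:allN}
U\le C\big(J(T+\ell N)D(f,N)+\xi\big)\qquad\text{for every }N>0 .
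\end{equation}
The choice $N=T/\ell$ gives the first claim.

The second claim is trivial if $\OPT_\delta(f,T)\ge2T$, since $U\le2T$. Otherwise, apply Lemma~\ref{lem:cert} with $u$ decreasing to $\OPT_\delta(f,T)$. This gives $D(f,N)\le4\,\OPT_\delta(f,T)/T$ for $N=5\cdot384^2T/\log(1/\delta)$. Substitute this in \eqref{eq:allN} and use $\ell\ge\log(1/\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

The regret bound follows from \eqref{eq:HL} and Theorem~\ref{thm:regret}, so we prove \eqref{eq:HL} and \eqref{eq:LH}.

\paragraph{Proof of \eqref{eq:HL}.}
Write $H=H(f,T)$. We may assume $H\ge108J$. Choose $r\in\{r_0,r_1,\dots\}$ with $Tr\ge H$ and $\kappa_r(f)\ge H$. Then $12/T\le r\le2$. Put $\Psi=H/(9J)\ge12$. For each integer $i\ge0$ with $2^ir\le12$, set
\[
s_i=2^ir,\qquad t_i=\lfloor\Psi/s_i\rfloor,\qquad\rho_i=s_i/200 .
\]
There are at most $J$ such indices. Each has $1\le t_i\le T$ and $t_i\rho_i\ge\Psi/400=H/(3600J)$. It suffices to show that some pair $(t_i,\rho_i)$ is hard.

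Suppose that none is. Then for each $i$ there is an algorithm $\cA_i$ whose expected regret in $t_i$ rounds is less than $t_i\rho_i/8$ on all of $\cN(f,\rho_i)$. This set contains $f/200$. Let $n_i$ be the expected query counts of $\cA_i$ under $f/200$. Then
\[
\sum_zn_i(z)\Delta(z)\le200\,t_i\rho_i/8\le\Psi/8,\qquad r|n_i|=rt_i\le\Psi .
\]
The pooled design $n=4\sum_in_i$ satisfies
\[
\sum_zn(z)(\Delta(z)+r)\le4J\cdot\tfrac98\Psi=H/2<\kappa_r(f).
\]
So $n$ is infeasible in \eqref{eq:kappa}. There are thus $h_0$ with $\|h_0\|_n\le1$ and $x,x'\in\cX_r$ with $h_0(x)-h_0(x')>r/32$.

It follows that $S(96h_0)>3r-2r=r$. By continuity, $S(\lambda_0h_0)=r$ for some $\lambda_0\in(0,96)$. Lemma~\ref{lem:local}, applied to $\lambda_0h_0$, gives a multiple $h$ of $h_0$ with $\|h\|_n\le192$ and $s=S(h)\in[r,12]$. Choose $i$ with $s_i\le s<2s_i$, and put
\[
g_\pm=(f\pm h)/200 .
\]

We check that $g_\pm\in\cN(f,\rho_i)$. First, $\|g_\pm\|\le193/200$. Since $|n|\ge4$, we have $\min_z|h(z)|\le96$. Also $\osc(h)\le s+4\le16$ by \eqref{eq:S}. Hence $\|g_\pm\|_\infty\le113/200$, and $g_\pm\in\cF$. Since $2s<800\rho_i$, Lemma~\ref{lem:local} gives
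\[
\frac{\Delta}{400J}-4\rho_i\le\Delta_{g_\pm}\le\frac{\Delta}{100}+4\rho_i .
\]

By \eqref{eq:S}, every query sequence has $R_{g_+}(t_i)+R_{g_-}(t_i)\ge t_is/200\ge t_i\rho_i$. Run $\cA_i$ on $f/200$. For some $g\in\{g_+,g_-\}$, the event $\{R_g(t_i)\ge t_i\rho_i/2\}$ has probability at least $1/2$. By \eqref{eq:KL} and $n_i\le n/4$,
\[
\KL({\textstyle\Pr_{f/200}}\,\|\,{\textstyle\Pr_g})\le\frac12\cdot\frac14\cdot\frac{192^2}{200^2}\le\frac18 .
\]
The same event therefore has probability at least $1/4$ under $g$. This gives $\E_g[R_g(t_i)]\ge t_i\rho_i/8$, contradicting the choice of $\cA_i$.

\paragraph{Proof of \eqref{eq:LH}.}
Let $(t,\rho)$ be hard, with $t\le T$. Gaps are at most $2$, so $\rho\le16$. Choose $r\in\{r_0,r_1,\dots\}$ with $\rho/16<r\le\rho/8$. Put $L=25600J$ and $A=\{x:\Delta_{\tilde f}(x)\le r\}$. For $g\in\cN(f,\rho)$, a maximizer of $g$ has $\Delta_f\le1600J\rho\le Lr$, so it lies in $A$. Also $\Delta_g\le\Delta_f+4\rho\le L(\Delta_{\tilde f}+r)$.

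Consider the following algorithm, halted after $t$ queries. It runs the procedure of Sec.~\ref{sub:compare} on $A$, with the design that attains $\kappa_r(\tilde f)$ and with $\ell'=\lceil7\log(T|\cX|^2)\rceil$ blocks. It then repeatedly queries a point $x\in A$ that minimizes $\max_{x'\in A}W(x',x)$.

With probability at least $1-1/T$, all estimates have error at most $r/8$. In that case a maximizer of $g$ has score at most $r/8$, so the selected point has $\Delta_g(x)\le r/4\le\rho/32$. Since $(t,\rho)$ is hard,
\[
t\rho/8\le\ell'\big(L\kappa_r(\tilde f)+2\big)+t\rho/32+2 .
\]
Hence $t\rho\le CJ\ell'(1+\kappa_r(\tilde f))$. Also $t\rho\le16Tr$. The smaller of these two bounds gives \eqref{eq:LH}. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

Put $\omega=\omega_n(A)$. A block estimate has mean $\sum_zn(z)a(z)f(z)$. By \eqref{eq:HB}, this differs from $f(x)-f(x')$ by $|b(f)|\le\omega$. That settles the case $n=0$. Otherwise, since $\E[y_i^2\mid z_i]\le2$, the variance of a block estimate is at most
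\[
\frac{|n|^2}{m}\cdot2\sum_z\frac{n(z)}{|n|}a(z)^2\le2\omega^2 .
\]
By Chebyshev's inequality, a block deviates from its mean by more than $3\omega$ with probability at most $2/9$. The median does so only if at least half of the blocks do. By Hoeffding's inequality, this has probability at most $\exp(-2\ell(5/18)^2)\le e^{-\ell/7}$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}

Modify the algorithm as follows. As soon as its next query would take $R_f$ above $u$, it queries $x^*$ for all remaining rounds and reports $\infty$. The modified algorithm is still sound on $400\cF$. No switch occurs on the original event $\{R_f(T)\le U\le u\}$, so the modified algorithm has $\Pr_f(U\le u)\ge3/4-\delta\ge1/2$. Let $Tp$ be its expected query counts under $f$. Then $\Delta(p)\le u/T$.

We claim that $S(h)\le2u/T$ whenever $\|h\|_{Np}\le384$. Suppose not. Since $2u/T\le4$, we may scale $h$ down so that $2u/T<S(h)\le5$. Then $\osc(h)\le9$ by \eqref{eq:S}. Also $\min_z|h(z)|\le384/\sqrt N\le1$, because $\log(1/\delta)\le T$. Together with $\|h\|\le384$, this gives $f\pm h\in400\cF$.

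By \eqref{eq:S}, every query sequence has $R_{f+h}(T)+R_{f-h}(T)>2u$. So for some $g\in\{f+h,f-h\}$, the event $\{R_g(T)>U\}$ has probability at least $1/4$ under $f$. By soundness, it has probability at most $\delta$ under $g$. Since $\delta\le2^{-8}$,
\[
\KL({\textstyle\Pr_f}\,\|\,{\textstyle\Pr_g})\ge\tfrac14\log(1/\delta)-\log2\ge\tfrac18\log(1/\delta).
\]
By \eqref{eq:KL}, however, this divergence is at most $384^2T/(2N)=\frac1{10}\log(1/\delta)$. The contradiction proves the claim.

The claim says that $h(x)-h(x')\le\Delta(x)+\Delta(x')+2u/T$ for all $x,x'$. Averaging over $x'\sim p$ gives
\[
(f+h)(x)-(f+h)(p)\le2\Delta(p)+2u/T\le4u/T .
\]
Maximizing over $x$ and $h$ yields $D(f,N)\le4u/T$. \qed

\subsection{Proof of Lemma~\ref{lem:coarse}}

Let $p$ attain $\varepsilon=D(f,N)$. Put $n=Np$, $V=V_n$ and $\psi(x)=\phi(x)-\phi(x^*)$. The definition of $D$ gives $\Delta(p)\le\varepsilon$ and $384\,\sigma_n(x,p)\le\Delta(x)+\varepsilon$ for all $x$. By the triangle inequality and $\varepsilon\le r$,
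\begin{equation}\label{eq:psi}
|\psi(x)|_{V^{-1}}\le\frac{\Delta(x)+2\varepsilon}{384}\quad(x\in\cX),\qquad
|\psi(x)|_{V^{-1}}\le\frac r{128}\quad(x\in\cX_r).
\end{equation}
Split $V=V_0+V_1$, where $V_1=\sum_{z\in\cX_r}n(z)\phi(z)\phi(z)^\top$. We keep $V_0$ and replace $V_1$.

\paragraph{The removed part has small effective dimension.}
We show that
\begin{equation}\label{eq:dim}
\tr(V^{-1}V_1)\le1+rN\varepsilon/128^2 .
\end{equation}
Let $\nu=\sum_{z\in\cX_r}n(z)$. The bound is trivial if $\nu=0$. Otherwise let $\bar\phi=\nu^{-1}\sum_{z\in\cX_r}n(z)\phi(z)$. Then $\nu\bar\phi\bar\phi^\top\preceq V_1\preceq V$, so $\nu|\bar\phi|^2_{V^{-1}}\le1$. A weighted mean minimizes the weighted sum of squared distances, so
\[
\tr(V^{-1}V_1)=\nu|\bar\phi|_{V^{-1}}^2+\sum_{z\in\cX_r}n(z)|\phi(z)-\bar\phi|^2_{V^{-1}}
\le1+\sum_{z\in\cX_r}n(z)|\psi(z)|_{V^{-1}}^2 .
\]
By \eqref{eq:psi}, the last sum is at most $\frac r{128}\cdot\frac{3N\varepsilon}{384}$. This proves \eqref{eq:dim}.

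\paragraph{A replacement of small mass.}
We use a penalized form of the Kiefer--Wolfowitz design \cite{KW}. Put $\eta=r/64$. Among designs $m$ supported on $\cX_r$, choose one that maximizes
\[
\log\det(V_0+M)-\eta^2|m|,\qquad M=\sum_zm(z)\psi(z)\psi(z)^\top .
\]
A maximizer exists because the objective tends to $-\infty$ as $|m|\to\infty$. The first-order conditions give
\begin{equation}\label{eq:KKT}
|\psi(x)|_{(V_0+M)^{-1}}\le\eta\quad(x\in\cX_r),\qquad\text{with equality if }m(x)>0 .
\end{equation}
For $Q\succeq0$ we have $\tr((V_0+Q)^{-1}Q)=\dim E-\tr((V_0+Q)^{-1}V_0)$, which is nondecreasing in $Q$ in the semidefinite order. Using this, then $V+M\succeq V$, and then \eqref{eq:dim} and \eqref{eq:psi},
\begin{align*}
\eta^2|m|=\tr\big((V_0+M)^{-1}M\big)
&\le\tr\big((V+M)^{-1}(V_1+M)\big)\\
&\le\tr(V^{-1}V_1)+\tr(V^{-1}M)\\
&\le1+\frac{rN\varepsilon}{128^2}+\frac{\eta^2|m|}4 .
\end{align*}
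Rearranging gives $6r|m|\le2^{15}/r+2N\varepsilon$.

\paragraph{The new design.}
Let $n'$ equal $n$ outside $\cX_r$ and $2m$ on $\cX_r$, with an additional mass $2|m|$ at $x^*$. Since
\[
\psi(z)\psi(z)^\top\preceq2\phi(z)\phi(z)^\top+2\phi(x^*)\phi(x^*)^\top,
\]
we have $V_{n'}\succeq V_0+M$. By \eqref{eq:KKT}, $\omega_{n'}(\cX_r)\le2\eta=r/32$, so $n'$ is feasible in \eqref{eq:kappa}. Outside $\cX_r$ we have $\Delta+r\le2\Delta$, and inside it $\Delta+r\le2r$. Hence
\[
\kappa_r(f)\le2N\Delta(p)+4r|m|+2r|m|\le4N\varepsilon+2^{15}/r ,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

By \eqref{eq:S}, $S(2h)\le2\osc(h)\le2(r+4)\le12\le2^Jr$. Put $\lambda_i=1+i/J$ for $0\le i\le J$. If $S(\lambda_{i+1}h)>2S(\lambda_ih)$ held for every $i<J$, we would have $S(2h)>2^Jr$. So there is $i<J$ with $S(\lambda_{i+1}h)\le2S(\lambda_ih)$. Take $\lambda=\lambda_i$. By monotonicity, $s=S(\lambda h)\in[r,12]$.

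Using the pairs $(x,x^*)$ and $(x^*,x)$ in the definition of $S$ gives
\[
\lambda|\bar h|\le\Delta+s,\qquad\lambda_{i+1}|\bar h|\le\Delta+2s .
\]
Since $\lambda/\lambda_{i+1}\le1-\frac1{2J}$, the second inequality implies $\lambda|\bar h|\le(1-\frac1{2J})\Delta+2s$. By \eqref{eq:gaps} applied to $\lambda h$,
\[
\Delta-\lambda|\bar h|\le\Delta_{f\pm\lambda h}\le s+\lambda|\bar h|+\Delta .
\]
Substituting the two bounds on $\lambda|\bar h|$ proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:outside}}

The RKHS consists of the functions $h(v,w)=\alpha v^4+v^3\beta(w)$, with $\|h\|^2=\alpha^2+\|\beta\|^2$. Here
\[
\|\beta\|^2=\tfrac12\int_0^1(\beta^2+\beta'^2)\,dw+\tfrac12\big(\beta(0)^2+\beta(1)^2\big)
\]
is the squared norm of the exponential kernel, and $|\beta(w)-\beta(w')|\le\|\beta\|\sqrt{2|w-w'|}$. We have $f\in\cF$ and $\cX_r=\{v\le r^{1/4}\}$.

Fix a small constant $a>0$. Take $O(r^{-1/2})$ values of $w$ that cover $[0,1]$ with spacing at most $a^2\sqrt r$. For each, put mass $a^{-2}r^{-1/2}$ at $(1,w)$ and at $(1/2,w)$. If $\|h\|_n\le1$, then $|h|\le ar^{1/4}$ at these points. The identities
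\[
\alpha=2h(1,w)-16h(1/2,w),\qquad\beta(w)=16h(1/2,w)-h(1,w),
\]
together with the modulus of continuity of $\beta$, give $|\alpha|\le18ar^{1/4}$ and $\|\beta\|_\infty\le19ar^{1/4}$. Thus $|h|\le41ar$ on $\cX_r$ for $r\le2$, and the design is feasible when $a$ is small. Its mass is $O(1/r)$. Hence $\kappa_r(f)=O(1/r)$ and $H(f,T)=O(\sqrt T)$.

Now let $r$ be small and let $n$ be a feasible design supported on $\cX_r$. There are $\Omega(r^{-1/2})$ tent functions $\beta_i$ with disjoint supports, height $r^{1/4}$ and half-width $8\sqrt r$. Each has norm at most $1/2$. On $\cX_r$, the function $h_i=v^3\beta_i(w)$ has minimum $0$ and maximum $r$, so feasibility forces $\|h_i\|_n>1$. The design therefore has mass at least $3/(4r^2)$ on the support of each $h_i$. Every unit of mass costs at least $r$, so the total cost is $\Omega(r^{-3/2})$. Taking $r$ of order $T^{-2/5}$ completes the proof. \qed

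\subsection{Proof of Proposition~\ref{prop:limits}}

Parts (a)--(c) use the following observation.
\begin{quote}
Let $B_1,\dots,B_K$ be disjoint sets with $K\ge8t$. Let $|f_i|\le\zeta$ outside $B_i$, where $t\zeta^2\le1/4$. Then every algorithm has an index $i$ such that, under $f_i$, its first $t$ queries avoid $B_i$ with probability at least $1/2$.
\end{quote}
To see this, run the algorithm on the zero function and choose a set $B_i$ that is avoided with probability at least $7/8$. The probability of avoiding $B_i$ is the same under $f_i$ as under $f_i\mathbf 1_{\cX\setminus B_i}$. By \eqref{eq:KL}, the law under the latter function is within $1/4$ in total variation of the law under zero.

Throughout, let $K$ be the power of two in $[8T,16T)$.

\paragraph{(a)}
Let $\mathcal Z$ consist of the rows of a $K\times K$ Hadamard matrix and their negatives. On $\cX=\{1,\dots,K\}\times\mathcal Z$, define
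\[
g_\theta(i,z)=\theta_i+s\langle z,\theta\rangle,\qquad\|g_\theta\|=2\|\theta\|_1,\qquad s=C\sqrt{\log T/T}\le1 .
\]
Let $f_i=g_{e_i/2}\in\cF$ and $B_i=\{i\}\times\mathcal Z$. Outside $B_i$ we have $|f_i|=s/2$ and $\Delta_{f_i}\ge1/2$. The observation, with $t=\lfloor s^{-2}\rfloor$, gives expected regret $\Omega(T/\log T)$ on some $f_i$.

An algorithm designed for $f_i$ queries $(i,z_t)$ with independent uniform $z_t\in\mathcal Z$. It forms $\hat\theta=(sT)^{-1}\sum_ty_tz_t$, which is unbiased because $\E[z]=0$ and $\E[zz^\top]=I$. On $400\cF$ we have $\|\theta\|_1\le200$, and each coordinate of $y_tz_t$ is sub-Gaussian with a universal parameter. So if the constant in $s$ is large, $\|\hat\theta-\theta\|_\infty\le1/8$ with probability at least $1-1/T$.

The algorithm reports $400sT$ if $\hat\theta_i\ge\hat\theta_j+1/4$ for all $j\ne i$, and $\infty$ otherwise. When $\hat\theta$ is accurate, a finite report implies $\theta_i=\max_j\theta_j$. Each query then loses at most $2s\|\theta\|_1\le400s$, so the algorithm is sound. On $f_i$, the report is finite whenever $\hat\theta$ is accurate. Hence $\OPT_\delta(f_i,T)\le400sT$.

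\paragraph{(b)}
Let $\cX=\{1,\dots,K\}\times\{+,-\}$ and $r=T^{-1/2}\le1/64$. Let $f_i$ equal $r$ at $(i,+)$, $-1$ at $(i,-)$ and $0$ elsewhere. The class consists of all $g=\sum_j\theta_jf_j$ with $\theta_j\ge0$ and $\sum_j\theta_j\le1$. The observation, with $\zeta=0$ and $t=T$, gives expected regret at least $Tr/2$ on some $f_i$.

For $g\in\cN(f_i,\rho)$ and $j\ne i$, we have $\theta_j\le\Delta_g(j,-)\le r+4\rho$. Querying $(i,+)$ therefore loses at most $r(r+4\rho)$ per round. A hard pair must have $\rho/8\le r(r+4\rho)$, which forces $\rho\le16r^2$. Hence $\Lambda(f_i,T)\le16$.

\paragraph{(c)}
Let $\cX=\{1,\dots,K\}$, let $k(x,x')=\mathbf 1\{x=x'\}$, and let $f_i$ be the indicator of $i$. The observation gives expected regret at least $T/2$ on some $f_i$. An algorithm designed for $f_i$ always queries $i$. It reports $0$ if the sample mean is at least $0.85$, and $\infty$ otherwise. Any $g\in\cF$ with $g(i)\ge1/\sqrt2$ is maximized at $i$. So for large $T$ the algorithm is sound on $\cF$, and on $f_i$ it reports $0$ with probability at least $3/4$.

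\paragraph{(d)}
Let $\cX=\{-1,1\}$, $k(x,x')=xx'$ and $f_\pm(x)=\pm\theta x$. An algorithm designed for $f_+$ always queries $1$. It reports $0$ if the sample mean exceeds $\sqrt{2\log T/T}$, and $\infty$ otherwise. It is sound on the whole RKHS, and on $f_+$ it reports $0$ with probability at least $3/4$. The case of $f_-$ is symmetric.

Finally, take any algorithm and let $t=\lfloor1/(4\theta^2)\rfloor\le T$. Every query sequence has $R_{f_+}(t)+R_{f_-}(t)=2\theta t$. Under the zero function, one of these two regrets is at least $\theta t$ with probability at least $1/2$. By \eqref{eq:KL}, the same event has probability at least $1/4$ under the corresponding $f_\pm$. The expected regret on that function is at least $\theta t/4=\Omega(1/\theta)$. \qed

\end{document}
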